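\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\lH}{\lambda_H}
\newcommand{\lW}{\lambda_W}
\newcommand{\one}{\mathbf 1}
\newcommand{\tY}{\widetilde Y}
\newcommand{\tH}{\widetilde H}
\newcommand{\nm}[1]{\|#1\|_M}
\newcommand{\ip}[2]{\langle #1,#2\rangle_M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Neural Regression Collapse with Rectified Features:\\ Sharp Bounds for Arbitrary Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andriopoulos et al.\ (2024) proved that the global minima of the Unconstrained Feature Model (UFM) for multivariate regression display Neural Regression Collapse: the features span at most $n$ dimensions, where $n$ is the target dimension (NRC1); they lie in the row space of the last-layer weights (NRC2); and the Gram matrix of those weights is determined by the target covariance (NRC3). The optimal features have mean zero, so a ReLU layer cannot produce them unless they vanish. We extend the theorem to features that pass through a leaky ReLU of any slope $\alpha\in[0,1]$. The earlier description is the case $\alpha=1$. For arbitrary targets, arbitrary positive regularization and any feature dimension $d\ge2n$, every global minimum has at most a fraction $\nu=(1-\alpha^2)^2/(2+2\alpha^4)$ of its feature energy outside the row space of the weights. For the ReLU, $\nu=1/2$. This constant is sharp: for samples from any symmetric density with finite variance, and regularization below an explicit level, the NRC2 metric converges to exactly $\nu$. NRC3 is more robust. It is exact for symmetric targets, and in general we bound its error by a skewness coefficient, with an optimal leading constant. We also find the regularization threshold for exact univariate collapse, and give two-dimensional targets whose optimal feature vectors are all linearly independent.
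\end{abstract}

\section{Introduction}

Late in training, the last-layer features of a classifier tend to concentrate at their class means, and the means and the classifier weights settle into a common symmetric configuration. This is neural collapse \cite{papyan}. It is usually explained with the UFM \cite{mixon,fang}, in which the features are optimized directly.

Andriopoulos, Dong, Guo, Zhao and Ross \cite{nrc} identified the regression counterpart, NRC1--NRC3. Their Theorem 4.1 solves the regularized UFM for arbitrary targets and shows that all three properties hold exactly. The theorem needs features of both signs. The networks in their main experiments have ReLU features, and for the experiments that imitate the UFM they remove that ReLU. This leaves open which parts of the theorem survive when the activation is kept.

We answer this question for all leaky ReLUs. Two numbers govern the answer. The first, $\nu$, depends only on the slope. It is the largest fraction of feature energy that can escape NRC1 and NRC2, and Gaussian targets attain it for NRC2 in the large-sample limit. The second, $\eta$, is the product of the nonlinearity of the activation and the skewness of the targets. It controls the error in NRC3, and when it vanishes we describe all global minima explicitly. Both numbers are zero for the linear activation, which gives back the solution in \cite{nrc}.

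The model also describes networks that end in batch normalization, a ReLU and a linear layer, with weight decay throughout the feature extractor. Finally, we show that a weakly penalized hidden bias restores approximate collapse of the centered features.

\section{Related work}

The analysis in \cite{nrc} builds on the study of the squared-loss UFM by Zhou et al.\ \cite{zhou}. The regression UFM has since been used to study multi-task training \cite{qual}, intrinsic dimension \cite{intrinsic} and federated regression \cite{ma}. Rangamani and Unal \cite{deep} observe regression collapse empirically in earlier layers. Models with ReLU layers or nonnegative features have been analyzed for classification \cite{tirer,kini,dang}, using the class structure of the labels.

For $\alpha=0$ our problem is a regularized semi-nonnegative matrix factorization. At large width, such problems have convex formulations, developed by Haeffele and Vidal \cite{hv}, Ergen and Pilanci \cite{ep}, and Sahiner et al.\ \cite{sahiner}. Proposition \ref{wide} adapts this known duality to a bias and a general slope. Closed forms are known without an output bias for scalar or one-hot targets \cite{ep,bn}, and for whitened inputs when the relevant singular vectors are nonnegative \cite{sahiner}. Dorrell, Latham and Whittington \cite{dorrell} study closely related nonnegative codes. They show that the sparsity of a scalar variable decides whether it is split into ON and OFF channels. Theorem \ref{uni} is a form of that transition, for every slope and as a function of the regularization.

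We also borrow two standard devices: writing a linear unit as the difference of two rectified units, and testing optimality by inserting one neuron \cite{bach,hv}. We are not aware of earlier sharp bounds on NRC1--NRC3 for rectified features and general targets.

\section{Neural regression collapse with rectified features}

Let $Y=[y_1\cdots y_M]\in\R^{n\times M}$ be the targets, $\bar y$ their mean, and $\tY=Y-\bar y\one^\top$, with columns $\tilde y_i$. As in \cite{nrc}, we assume that $\Sigma=\tY\tY^\top/M$ is positive definite. Put
\[
T=\tr\Sigma^{1/2},\qquad \Xi=[\xi_1\cdots\xi_M]=\Sigma^{-1/2}\tY .
\]
For matrices with $M$ columns, write $\ip{X}{X'}=\tr(X^\top X')/M$ and $\nm X^2=\ip XX$. The nuclear norm is $\|\cdot\|_*$. We write $t_\pm=\max(\pm t,0)$. On symmetric $n\times n$ matrices, $(\cdot)_+$ acts on the eigenvalues. Otherwise $(\cdot)_\pm$, $|\cdot|$ and activations act entrywise.

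Fix $\alpha\in[0,1]$ and let $\sigma(t)=t_+-\alpha t_-$. The features are $H=[h_1\cdots h_M]=\sigma(Z)$ with $Z\in\R^{d\times M}$. The predictions are $Wh_i+b$ with $W\in\R^{n\times d}$, and the residual is
\[
R=[r_1\cdots r_M]=Y-WH-b\one^\top .
\]
Let $\tH$ be $H$ with its mean column subtracted, and let $\Pi$ be the orthogonal projection onto the row space of $W$.

Exact NRC1 means $\rank H\le n$, and exact NRC2 means $\Pi H=H$. NRC3 says that $WW^\top$ is proportional to $\Sigma^{1/2}-\sqrt\gamma I$ for some $\gamma\in(0,\lambda_{\min}(\Sigma))$. The NRC3 metric of \cite{nrc} is the squared distance between these two matrices after Frobenius normalization. Their NRC2 metric is
\[
\mathrm{NRC2}=\frac1M\sum_{i=1}^M\frac{\|h_i-\Pi h_i\|_2^2}{\|h_i\|_2^2},
\]
where we read $0/0$ as $0$. Our worst-case bound is for the version that weights sample $i$ by its energy $\|h_i\|_2^2$. Theorem \ref{sample} is for the unweighted metric.

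Define the \emph{skewness} of the targets by
\[
\delta=\max_{v\ne0}\frac{\sum_i(v^\top\tilde y_i)\,|v^\top\tilde y_i|}{\sum_i(v^\top\tilde y_i)^2}\in[0,1).
\]
It is invariant under invertible affine maps, and it is zero when the targets are symmetric about their mean. Finally, set
\[
s=\frac{1+\alpha^2}2,\qquad s'=\frac{1-\alpha^2}2,\qquad
\nu=\frac{s'^2}{s^2+s'^2}=\frac{(1-\alpha^2)^2}{2(1+\alpha^4)},\qquad \eta=\frac{s'}{s}\,\delta .
\]

\section{Rectified unconstrained feature model}

For $\lH,\lW>0$ we minimize
\begin{equation}\label{loss}
\cL(W,Z,b)=\frac12\nm{W\sigma(Z)+b\one^\top-Y}^2+\frac{\lH}2\nm Z^2+\frac{\lW}2\|W\|_F^2 .
\end{equation}
For $\alpha=1$ this is the objective of \cite{nrc}. For $\alpha=0$ it is equivalent to that objective under the constraint $H\ge0$. The function is continuous and coercive, so global minima exist. Let
\[
c=\lW\lH,\qquad \gamma=c/s,\qquad A=(\Sigma^{1/2}-\sqrt\gamma I)_+,\qquad
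c_0=\max_{\|u\|_2=1}\nm{\sigma(u^\top\tY)}^2 .
\]
The proofs of the results in this section are in the appendix.

\subsection{Regularized loss function}

\begin{theorem}\label{main}
Suppose that $d\ge2n$, or that $\alpha=1$ and $d\ge n$. Every global minimum of \eqref{loss} has the following properties.
\begin{enumerate}
\item[(i)] The features are $H=(sW^\top R+s'|W^\top R|)/\lH$.
\item[(ii)] (NRC1 and NRC2.) We have $\nm{\Pi\tH}^2\ge(1-\nu)\nm H^2$. In particular,
\[
\nm{H-\Pi H}^2\le\nu\nm H^2,\qquad \nm{\tH-\Pi\tH}^2\le\nu\nm{\tH}^2 .
\]
The same bounds therefore hold for the best rank-$n$ approximations of $H$ and $\tH$.
\item[(iii)] (NRC3.) The error $\Delta=\big\|\sqrt{s\lW/\lH}\,WW^\top-A\big\|_*$ satisfies both
\begin{align}
\Delta&\le3\sqrt\eta\,(T+n\sqrt\gamma),\label{b1}\\
\Delta&\le\Big(1-\frac1{\sqrt{1+\eta}}+2\theta\Big)T+\frac{(1+\theta)^2}2\,n\sqrt\gamma,\label{b2}
\end{align}
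where $\theta=2T/(d\sqrt{sc})$ if $d<nM$, and $\theta=0$ if $d\ge nM$.
\end{enumerate}
Moreover, if $\eta=0$, then $(W,Z,b)$ is a global minimum if and only if, with $\kappa=\sqrt{\lW/(s\lH)}$,
\begin{equation}\label{exact}
WW^\top=\sqrt{\frac{\lH}{s\lW}}\,A,\qquad Z=\kappa\,\sigma(W^\top\Xi),\qquad
b+s'\kappa\,W|W^\top\xi_i|=\bar y\quad\text{for all }i .
\end{equation}
For every $\alpha$, the constant $\nu$ in (ii) and the constant $1-(1+\eta)^{-1/2}$ in \eqref{b2} are best possible.
\end{theorem}

We note three consequences.
\begin{enumerate}
\item For $\alpha=1$ we have $s=1$ and $s'=\nu=\eta=0$ for all targets. Then \eqref{exact} becomes
\[
WW^\top=\sqrt{\lH/\lW}\,(\Sigma^{1/2}-\sqrt cI)_+,\qquad H=\sqrt{\lW/\lH}\,W^\top\Sigma^{-1/2}\tY,\qquad b=\bar y .
\]
This is the description of the global minima in \cite[Theorem 4.1]{nrc}, with the truncation there read in an eigenbasis of $\Sigma$.
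\item For symmetric targets, NRC3 is exact at every slope whenever $\gamma<\lambda_{\min}(\Sigma)$. For the ReLU it holds with $\gamma=2c$ in place of $\gamma=c$. The last condition in \eqref{exact} is met, with $b=\bar y$, when the columns of $W$ come in opposite pairs.
\item For the ReLU and arbitrary targets, at least half of the feature energy lies in the row space of $W$. Also, $\eta<1$ gives $1-(1+\eta)^{-1/2}<0.293$. The width needed to make $\theta$ small does not depend on the number of samples.
\end{enumerate}

\subsection{One-dimensional univariate case}

In the linear model every $c>0$ gives exact collapse. With an activation there can be a positive threshold. For $n=1$, let $a_\pm(b)=\nm{(Y-b\one^\top)_\pm}$.

\begin{theorem}\label{uni}
Let $n=1$, $\alpha<1$ and $d\ge2$, and suppose the targets take at least three values. Then $a_++a_-$ has a unique minimizer $b_0$. Set
\[
c_1=\frac{1+\alpha^2}{(1-\alpha^2)^2}\Big(\min\big\{a_+(b_0)-\alpha^2a_-(b_0),\ a_-(b_0)-\alpha^2a_+(b_0)\big\}\Big)_+^2 .
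\]
Then $c_1\le c_0$, and at every global minimum
\[
\rank H=\begin{cases}2,&0<c<c_1,\\ 1,&c_1\le c<c_0,\\ 0,&c\ge c_0.\end{cases}
\]
NRC1 and NRC2 hold exactly if and only if $c\ge c_1$. If $c<c_1$, then $b=b_0$, and \eqref{loss} also has a local minimum that is not global.
\end{theorem}

For symmetric targets $c_1=c_0=s\Sigma$, so no nonzero optimum is collapsed. The last assertion shows that the strict saddle property in \cite[Theorem 4.1]{nrc} extends to no slope $\alpha<1$, however wide the layer is.

\subsection{General $n$-dimensional multivariate case}

At large width, duality describes the minima for all targets. Let $R^\circ$ be the Euclidean projection of $\tY$ onto the closed convex set
\[
K=\big\{S\in\R^{n\times M}:\ S\one=0,\ \ \nm{\sigma(u^\top S)}^2\le c\ \text{ for all unit vectors }u\big\}.
\]

\begin{proposition}\label{wide}
If $d\ge nM$, then $(W,Z,b)$ is a global minimum if and only if $R=R^\circ$, $Z=\sigma(W^\top R^\circ)/\lH$, and $\nm{\sigma(w_j^\top R^\circ)}^2=c\|w_j\|_2^2$ for every column $w_j$ of $W$. For any $d\ge1$, the point $(0,0,\bar y)$ is a global minimum if and only if $c\ge c_0$, and it is then the only one.
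\end{proposition}

The next theorem shows that the worst-case constant $\nu$ occurs for ordinary data, including Gaussian targets with any nonsingular covariance.

\begin{theorem}\label{sample}
Let $y_1,y_2,\dots$ be independent samples from a density on $\R^n$ that is symmetric about its mean and has finite covariance $\Sigma_\infty$. Fix $\alpha,\lH,\lW$ with $\gamma<\lambda_{\min}(\Sigma_\infty)$. Almost surely, for every choice of widths $d_M\ge2n$ and of global minima for the first $M$ samples,
\[
\mathrm{NRC2}\to\nu\qquad\text{and}\qquad\mathrm{NRC3}\to0\qquad\text{as }M\to\infty .
\]
\end{theorem}

Although the energy outside the top $n$ directions is bounded, the rank is not.

\begin{theorem}\label{poly}
Let $\alpha<1$, $M\equiv3\pmod4$, and $y_i=(\cos(2\pi i/M),\sin(2\pi i/M))^\top$. If $c<c_0$ and $d\ge2M$, then $\rank H=M$ at every global minimum.
\end{theorem}

\subsection{Batch normalization and hidden biases}

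Consider the network $x\mapsto W\sigma\big(g\odot\mathrm{BN}(V\psi(x))+\beta\big)+b$. Here $\psi$ is a ReLU multilayer perceptron, and BN standardizes each coordinate over the training set, sending constant coordinates to zero. Assume that $\psi(x_1),\dots,\psi(x_M)$ are affinely independent for some value of the parameters. The objective is the squared loss in \eqref{loss} plus $\lambda/2$ times the squared norm of all parameters other than $b$. Let $Z$ collect the inputs to $\sigma$. The following reduction uses the same observation on the BN parameters as \cite{ep,bn}.

\begin{corollary}\label{bncor}
The infimum of this objective equals the minimum of \eqref{loss} with $\lH=\lW=\lambda$. Along any minimizing sequence, $(W,Z,b)$ is bounded and all its limit points are global minima of \eqref{loss}. If $d\ge2n$, they satisfy Theorem \ref{main}.
\end{corollary}

The geometry changes if a constant shift of the features costs much less than their variation.

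\begin{proposition}\label{bias}
Let $d\ge n$ and $\alpha\in[0,1]$. In \eqref{loss}, take $H=\sigma(Z+\beta\one^\top)$ and add $\lambda_\beta\|\beta\|_2^2/2$, where $\lambda_\beta>0$. If $\rho=(\lambda_\beta/\lH)\max_i\|\xi_i\|_2^2\le1$, then every global minimum satisfies
\[
\nm{\tH-\Pi\tH}^2\le2\rho\sqrt{\frac{\lW}{\lH}}\,T,\qquad
\Big\|\sqrt{\frac{\lW}{\lH}}\,WW^\top-(\Sigma^{1/2}-\sqrt cI)_+\Big\|_*\le3\sqrt\rho\,(T+n\sqrt c).
\]
\end{proposition}

A cheap shift is thus one possible explanation for the nearly complete collapse measured in ReLU networks \cite{nrc,deep}. We have not tested this explanation experimentally.

\section{Conclusion}

The three parts of neural regression collapse respond differently to the activation. NRC1 and NRC2 hold up to a sharp constant that depends only on the slope, while NRC3 holds up to the skewness of the targets. Our bounds concern global minima on the training set. Since spurious local minima appear as soon as $\alpha<1$, it remains to determine which minima gradient methods select.

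\begin{thebibliography}{99}\small
\bibitem{nrc} G. Andriopoulos, Z. Dong, L. Guo, Z. Zhao, K. Ross. The prevalence of neural collapse in neural multivariate regression. NeurIPS, 2024. arXiv:2409.04180.
\bibitem{qual} G. Andriopoulos et al. Neural multivariate regression: Qualitative insights from the unconstrained feature model. arXiv:2505.09308, 2025.
\bibitem{intrinsic} Geometric analysis of neural regression collapse via intrinsic dimension. arXiv:2510.01105, 2025.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
\bibitem{dang} H. Dang, T. Tran, T. Nguyen, N. Ho. Neural collapse for cross-entropy class-imbalanced learning with unconstrained ReLU feature model. arXiv:2401.02058, 2024.
\bibitem{dorrell} W. Dorrell, P. E. Latham, J. Whittington. Convex efficient coding. arXiv:2601.10482, 2026.
\bibitem{ep} T. Ergen, M. Pilanci. Revealing the structure of deep neural networks via convex duality. ICML, 2021.
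\bibitem{bn} T. Ergen, A. Sahiner, B. Ozturkler, J. Pauly, M. Mardani, M. Pilanci. Demystifying batch normalization in ReLU networks: Equivalent convex optimization models and implicit regularization. arXiv:2103.01499, 2021.
\bibitem{fang} C. Fang, H. He, Q. Long, W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. PNAS, 2021.
\bibitem{hv} B. D. Haeffele, R. Vidal. Structured low-rank matrix factorization: Global optimality, algorithms, and applications. arXiv:1708.07850, 2017.
\bibitem{kini} G. R. Kini, V. Vakilian, T. Behnia, J. Gill, C. Thrampoulidis. Symmetric neural-collapse representations with supervised contrastive loss: The impact of ReLU and batching. arXiv:2306.07960, 2023.
\bibitem{ma} C. Ma, T. Obuchi. Understanding head geometry and dynamics in federated regression through a natural solution selection rule: An unconstrained feature model analysis. arXiv:2609.39464, 2026.
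\bibitem{mixon} D. G. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
\bibitem{papyan} V. Papyan, X. Y. Han, D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.
\bibitem{deep} A. Rangamani, A. Unal. Deep neural regression collapse. arXiv:2603.23805, 2026.
\bibitem{sahiner} A. Sahiner, T. Ergen, J. Pauly, M. Pilanci. Vector-output ReLU neural network problems are copositive programs: Convex analysis of two layer networks and polynomial-time algorithms. ICLR, 2021.
\bibitem{tirer} T. Tirer, J. Bruna. Extended unconstrained features model for exploring deep neural collapse. ICML, 2022.
\bibitem{zhou} J. Zhou, X. Li, T. Ding, C. You, Q. Qu, Z. Zhu. On the optimization landscape of neural collapse under MSE loss: Global optimality with unconstrained features. ICML, 2022.
\end{thebibliography}

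\appendix

\section{Supplementary lemmas}

Let $\phi=\sigma\circ\sigma$. Both $\sigma$ and $\phi$ are positively homogeneous, and
\begin{equation}\label{ids}
\phi(t)=t_+-\alpha^2t_-=st+s'|t|,\qquad \sigma(t)^2=t\phi(t)=st^2+s't|t| .
\end{equation}
Neuron $j$ consists of the column $w_j$ of $W$ and the row $z^j$ of $Z$. We write $h^j=\sigma(z^j)$. Define
\[
G=\frac{s}{\lH}WW^\top,\qquad G_*=\frac{A}{\sqrt\gamma},\qquad D(S)=\ip{\tY}{S}-\frac12\nm S^2 .
\]
Then $\gamma G=\lW WW^\top$ and $\Delta=\sqrt\gamma\|G-G_*\|_*$.

\begin{lemma}\label{stat}
For any $d\ge1$, a global minimum satisfies
\begin{equation}\label{kkt}
Z=\sigma(W^\top R)/\lH,\qquad R\one=0,\qquad RH^\top/M=\lW W .
\end{equation}
The first identity needs only optimality in $Z$. With $m_j=\|w_j\|_2\nm{z^j}$, we also have
\begin{gather}
\cL=\tfrac12\nm R^2+\gamma\tr G=D(R),\qquad \gamma\tr G=\sqrt c\,\textstyle\sum_jm_j,\label{val}\\
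\nm{\sigma(u^\top R)}\le\sqrt c+2\min_jm_j\qquad\text{for every unit vector }u.\label{swap}
\end{gather}
\end{lemma}

\begin{proof}
Fix an entry $z=Z_{ji}$ and put $g=w_j^\top r_i$. If $z>0$, differentiation gives $\lH z=g$. If $z<0$, it gives $\lH z=\alpha g$. If $z=0$, the one-sided derivatives give $g\le0\le\alpha g$. In each case $\lH z=\sigma(g)$. The other two identities in \eqref{kkt} come from the derivatives in $b$ and $W$.

By \eqref{ids} and \eqref{kkt},
\[
\lW\|w_j\|_2^2=\ip R{w_jh^j}=\lH\nm{z^j}^2 .
\]
The common value is $\sqrt c\,m_j$, and it is also the penalty of neuron $j$. Summing over $j$ and using $\ip{\tY}R=\nm R^2+\ip{WH}R$ gives \eqref{val}.

For \eqref{swap}, assume $q=\nm{\sigma(u^\top R)}>0$ and let $z=\sigma(u^\top R)/q$. For $t>0$, replace neuron $j$ by $(au,a'z)$, where $a,a'>0$, $aa'=t$ and $\lW a^2=\lH a'^2$. The new neuron has penalty $\sqrt c\,t$. Its output $tu\sigma(z)$ has norm at most $t$ and inner product $tq$ with $R$. The old output has norm at most $m_j$. Expanding the squared loss, optimality gives
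\[
0\le t(\sqrt c-q)+\tfrac12(t+m_j)^2 .
\]
Take $t=m_j$ if $m_j>0$, and let $t\downarrow0$ otherwise.
\end{proof}

\begin{lemma}\label{gap}
For every $(W,Z,b)$ and every $S\in\R^{n\times M}$ with $S\one=0$,
\[
\cL\ge D(S)+\frac12\nm{R-S}^2+\frac1{2\lH}\sum_j\Big(c\|w_j\|_2^2-\nm{\sigma(w_j^\top S)}^2\Big).
\]
\end{lemma}

\begin{proof}
We have $\frac12\nm R^2=\frac12\nm{R-S}^2+D(S)-\ip{\sigma(Z)}{W^\top S}$. For scalars, $g\sigma(z)=\sigma(g)z$ if $gz\ge0$, and $g\sigma(z)\le0$ otherwise. Hence $g\sigma(z)\le\lH z^2/2+\sigma(g)^2/(2\lH)$. Apply this to each entry.
\end{proof}

For $G\succeq0$, let
\[
F_\gamma(G)=\frac12\tr\big(\Sigma(I+G)^{-1}\big)+\frac\gamma2\tr G,\qquad F^*_\gamma=F_\gamma(G_*).
\]
An eigenvalue $t^2$ of $\Sigma$, with $t>0$, contributes $\sqrt\gamma\,t-\gamma/2$ to $F^*_\gamma$ if $t\ge\sqrt\gamma$, and $t^2/2$ otherwise. The derivative of this contribution in $\sqrt\gamma$ lies in $[0,t]$. Therefore
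\begin{equation}\label{Fb}
F^*_\gamma\le\sqrt\gamma\,T,\qquad F^*_\gamma-F^*_{\gamma'}\le(\sqrt\gamma-\sqrt{\gamma'})T\quad\text{for }0<\gamma'\le\gamma .
\end{equation}

\begin{lemma}\label{stab}
The matrix $G_*$ minimizes $F_\gamma$. If $F_\gamma(G)\le(1+\epsilon)F_\gamma^*$ with $0\le\epsilon\le1$, then $\sqrt\gamma\|G-G_*\|_*\le3\sqrt\epsilon\,(T+n\sqrt\gamma)$.
\end{lemma}

\begin{proof}
Put $J=I+G$, $J_*=I+G_*$ and $Q=(\gamma I-\Sigma)_+$. Then $\Sigma=\gamma J_*^2-Q$ and $\tr(QJ^{-1})\le\tr Q=\tr(QJ_*^{-1})$. Hence
\[
2\big(F_\gamma(G)-F^*_\gamma\big)\ge\gamma\tr(J_*J^{-1}J_*+J-2J_*)
=\gamma\|(J-J_*)J^{-1/2}\|_F^2\ge\gamma\frac{\|G-G_*\|_*^2}{\tr J}.
\]
The last step uses $\|XX'\|_*\le\|X\|_F\|X'\|_F$. Let $x=\sqrt\gamma\|G-G_*\|_*$ and $T'=T+n\sqrt\gamma$. Since $\sqrt\gamma\tr J\le T'+x$, \eqref{Fb} gives $x^2\le2\epsilon T'(T'+x)$. Thus $x\le(\epsilon+\sqrt{\epsilon^2+2\epsilon})T'\le3\sqrt\epsilon\,T'$.
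\end{proof}

\begin{lemma}\label{pair}
Assume the width condition of Theorem \ref{main}. For any $W_0\in\R^{n\times n}$ and $H_0\in\R^{n\times M}$, there are $W,Z$ with
\[
W\sigma(Z)=W_0H_0,\qquad \|W\|_F=\|W_0\|_F,\qquad \nm Z^2=\nm{H_0}^2/s .
\]
Consequently $\min\cL\le F^*_\gamma$, and any $X\in\R^{n\times M}$ can be written as $W\sigma(Z)$ with total penalty $\sqrt{\gamma/M}\,\|X\|_*$.
\end{lemma}

\begin{proof}
For $\alpha=1$, take $(W_0,H_0)$. Otherwise take
\[
W=\frac1{\sqrt2}\,[\,W_0,\ -W_0\,],\qquad Z=\frac1{\sqrt2\,s}\begin{bmatrix}\sigma(H_0)\\ \sigma(-H_0)\end{bmatrix}.
\]
In both cases pad with zero neurons. The three identities follow from \eqref{ids}.

Now choose $W_0$ with $sW_0W_0^\top/\lH=G_*$, and put $H_0=sW_0^\top(I+G_*)^{-1}\tY/\lH$ and $b=\bar y$. The residual is $(I+G_*)^{-1}\tY$ and the loss is $F^*_\gamma$. For the last claim, split the singular values of $X$ evenly between $W_0$ and $H_0$, and rescale the two factors so that their penalties are equal.
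\end{proof}

\subsection{Proof of Proposition \ref{wide}}

The point $R^\circ$ maximizes $D$ on $K$, and Lemma \ref{gap} gives $\cL\ge D(R^\circ)$ at every width.

Take a global minimum at width $nM+1$, and suppose it has no zero neuron. Then all $m_j>0$. There is a nontrivial relation $\sum_ja_jw_jh^j=0$, and we choose its sign so that $\sum_ja_jm_j\ge0$. Then $a=\max_ja_j>0$. Multiply $w_j$ and $z^j$ by $(1-a_j/a)^{1/2}$. This keeps the predictions, does not increase the penalty, and creates a zero neuron.

So some global minimum at width $nM+1$ has a zero neuron. By \eqref{kkt} and \eqref{swap}, its residual lies in $K$. By \eqref{val}, its loss is $D(R)\le D(R^\circ)$. Deleting the zero neuron shows that $\min\cL=D(R^\circ)$ for all $d\ge nM$. The stated conditions are now necessary by Lemma \ref{stat} and by Lemma \ref{gap} with $S=R^\circ$. They are sufficient because they give $\lH\nm Z^2=\lW\|W\|_F^2=\ip{WH}{R^\circ}$, and hence $\cL=D(R^\circ)$.

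If $c\ge c_0$, then $\tY\in K$, and Lemma \ref{gap} gives $\cL\ge\frac12\nm{\tY}^2+\frac12\nm{R-\tY}^2$. The point $(0,0,\bar y)$ has loss $\frac12\nm{\tY}^2$. Every minimum therefore has $R=\tY$ and zero penalty. Conversely, if $(0,0,\bar y)$ is a global minimum, then \eqref{swap} gives $c_0\le c$. \qed

\section{Proof of Theorem \ref{main}}

Part (i) follows from \eqref{ids} and \eqref{kkt}.

\paragraph{Part (ii).} If $W=0$ then $H=0$, so assume $W\ne0$. Put $U=W^\top R/\lH$, $P=\nm{U_+}^2$ and $N=\nm{U_-}^2$. Then
\[
\nm Z^2=P+\alpha^2N,\qquad \nm H^2=P+\alpha^4N .
\]
The matrix $\Pi\tH$ is the orthogonal projection of $H$ onto the space $\{X:\Pi X=X,\ X\one=0\}$, and this space contains $U$.

\textbf{Case I: $N\le P$.} Here $(1+\alpha^4)(P+N)\le2(P+\alpha^4N)$. By (i),
\[
\nm{H-\Pi\tH}^2\le\nm{H-sU}^2=s'^2(P+N)\le\frac{2s'^2}{1+\alpha^4}\nm H^2=\nu\nm H^2 .
\]
The claim follows from Pythagoras' theorem.

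\textbf{Case II: $N>P$.} Apply Lemma \ref{pair} to $X=W\tH=W\Pi\tH$, and adjust the bias so that the predictions are unchanged. The current penalty is at least $\sqrt c\,\|W\|_F\nm Z$, so optimality gives
\[
\sqrt c\,\|W\|_F\nm Z\le\sqrt{\gamma/M}\,\|X\|_*\le\sqrt\gamma\,\|W\|_F\nm{\Pi\tH}.
\]
Thus $\nm{\Pi\tH}^2\ge s\nm Z^2$. Since $1-\nu=s(1+\alpha^2)/(1+\alpha^4)$,
\[
s\nm Z^2-(1-\nu)\nm H^2=\frac{s\alpha^2(1-\alpha^2)}{1+\alpha^4}(N-P)\ge0 .
\]
This proves the first inequality of (ii). The others follow from $\nm{\Pi H}\ge\nm{\Pi\tH}$ and $\nm H\ge\nm{\tH}$.

\paragraph{The bound \eqref{b1}.} Set $G'=(1+\eta)G$, $\gamma'=\gamma/(1+\eta)$ and $S=(I+G')^{-1}\tY$. Each row of $W^\top S$ has the form $v^\top\tY$. By \eqref{ids} and the definition of $\delta$,
\[
\nm{\sigma(W^\top S)}^2\le s(1+\eta)\nm{W^\top S}^2=\lH\ip S{G'S}.
\]
Now use Lemmas \ref{pair} and \ref{gap}, and then $I+G'\preceq(1+\eta)(I+G)$:
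\begin{equation}\label{sand}
F^*_\gamma\ \ge\ \cL\ \ge\ F_{\gamma'}(G')+\frac12\nm{R-S}^2\ \ge\ \frac{F_\gamma(G)}{1+\eta}+\frac12\nm{R-S}^2 .
\end{equation}
Lemma \ref{stab} gives \eqref{b1}. We also obtain
\begin{equation}\label{res}
\nm{R-(I+G')^{-1}\tY}^2\le2\eta F^*_\gamma .
\end{equation}

\paragraph{The bound \eqref{b2}.} Let $k=1+\theta$ and $C=RR^\top/M$. By \eqref{val}, \eqref{Fb} and \eqref{sand},
\[
\sqrt c\,\textstyle\sum_jm_j=\gamma\tr G\le\sqrt\gamma\,T,
\]
so $\min_jm_j\le T/(d\sqrt s)$. Hence $\nm{\sigma(u^\top R)}\le k\sqrt c$ for all unit $u$. This follows from \eqref{swap} if $d<nM$, and from Proposition \ref{wide} otherwise. Adding the squared inequalities for $u$ and $-u$ gives $C\preceq k^2\gamma I$.

Let $X=\tY-R=W\tH$. By \eqref{kkt}, $XR^\top/M=\gamma G$. Therefore
\[
0\preceq\frac1M(X-k^{-2}GR)(X-k^{-2}GR)^\top
=\frac{XX^\top}M-\frac{2\gamma}{k^2}G^2+\frac{GCG}{k^4}\preceq\frac{XX^\top}M-\frac\gamma{k^2}G^2 .
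\]
It follows that
\[
\Sigma=C+2\gamma G+XX^\top/M\succeq C-\gamma I+\gamma J^2,\qquad\text{where }J=I+G/k .
\]
Put $J_*=I+G_*$ and $C_*=\gamma I-(\gamma I-\Sigma)_+$. Checking each eigenvalue gives
\[
\Sigma=C_*-\gamma I+\gamma J_*^2,\qquad F^*_\gamma=\tfrac12\tr C_*+\gamma\tr G_* .
\]
With $E=C_*-C$, we conclude that $J^2\preceq J_*^2+E_+/\gamma$.

Let $B=(J_*^2+E_+/\gamma)^{1/2}$. The square root is operator monotone, so $B\succeq J$ and $B\succeq J_*\succeq I$. Thus
\[
\tr E_+/\gamma=\tr\big((B-J_*)(B+J_*)\big)\ge2\tr(B-J_*),
\]
and
\[
\|G/k-G_*\|_*\le\tr(B-J)+\tr(B-J_*)\le\tr E_+/\gamma+\tr G_*-\tr G/k .
\]
By \eqref{val}, $F^*_\gamma-\cL=\frac12\tr E+\gamma\tr(G_*-G)$. Also $\tr E_+-\frac12\tr E=\frac12\|E\|_*$. The triangle inequality now gives
\[
\gamma\|G-G_*\|_*\le(F^*_\gamma-\cL)+2(1-1/k)\gamma\tr G+\tfrac12\|E\|_* .
\]
By \eqref{sand}, $\cL\ge F^*_{\gamma'}$, so \eqref{Fb} bounds the first term by $(1-(1+\eta)^{-1/2})\sqrt\gamma\,T$. The second term is at most $2\theta\sqrt\gamma\,T$. The third is at most $nk^2\gamma/2$, because $-k^2\gamma I\preceq E\preceq\gamma I$. Dividing by $\sqrt\gamma$ proves \eqref{b2}.

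\paragraph{The case $\eta=0$.} At a global minimum, \eqref{b1} and \eqref{res} give $G=G_*$ and $R=R_*:=(I+G_*)^{-1}\tY$. Whenever $G=G_*$, the columns of $W$ lie in the range of $G_*$, on which $(I+G_*)^{-1}=\sqrt\gamma\,\Sigma^{-1/2}$. Thus $W^\top R_*/\lH=\kappa W^\top\Xi$, and \eqref{kkt} gives the second condition in \eqref{exact}. Under the first two conditions,
\[
W\sigma(Z)=G_*R_*+s'\kappa\,W|W^\top\Xi| ,
\]
so $R=R_*$ is equivalent to the third condition.

Conversely, assume \eqref{exact}, so that $R=R_*$. Either $s'=0$, or $\delta=0$ and the numerator defining $\delta$ vanishes identically, since it is odd in $v$. In both cases \eqref{ids} gives $\lH\nm Z^2=\ip{R_*}{G_*R_*}$. Hence $\cL=F^*_\gamma$, which is the minimum by \eqref{sand}.

\paragraph{Sharpness.} Take the $2n$ targets $\pm e_1,\dots,\pm e_n$ and $\gamma<1/n$. By \eqref{exact}, there is a global minimum with
\[
W\propto[\,I,\ -I\,],\qquad H\propto\begin{bmatrix}I&-\alpha^2I\\-\alpha^2I&I\end{bmatrix}.
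\]
The last matrix has singular values $2s$ and $2s'$, each $n$ times. Every rank-$n$ approximation therefore misses at least the fraction $\nu$ of its energy.

Next take $n=1$, $d\ge M$, and targets with two values in proportions $p$ and $1-p$. Then $\delta=|1-2p|$. The projection $R^\circ$ is centered and is invariant under permutations of equal targets, so $R^\circ=t\tY$. For $\gamma'<\Sigma$, the constraint defining $K$ gives $t=\sqrt{\gamma'/\Sigma}$. Hence $\gamma G=XR^\top/M=t(1-t)\Sigma$, that is, $\sqrt\gamma\,G=(1-t)T/\sqrt{1+\eta}$. As $c\to0$, we get $\Delta/T\to1-(1+\eta)^{-1/2}$. \qed

\section{Proof of Theorem \ref{uni}}

The function $a_++a_-$ is convex and coercive, and it is strictly monotone on each side of the range of the targets. Between consecutive target values, at least two distinct values lie on one side of $b$. The corresponding $a_\pm$ is then a positive multiple of $\sqrt{(b-m)^2+v}$ for some $m$ and some $v>0$, which is strictly convex. So $a_++a_-$ is constant on no interval, and $b_0$ is unique.

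At a global minimum, put
\[
\mu_\pm=\lH^{-1}\sum_{j:\ \pm w_j>0}w_j^2,\qquad p_\pm=1+\mu_\pm+\alpha^2\mu_\mp,\qquad \tau=\sqrt{c/(1+\alpha^2)}.
\]
By \eqref{kkt},
\begin{equation}\label{1d}
y_i-b=r_i+\mu_+\phi(r_i)-\mu_-\phi(-r_i)=p_+(r_i)_+-p_-(r_i)_- .
\end{equation}
Substituting in \eqref{loss}, the loss equals
\[
\Phi(b,p_+,p_-)=\frac{a_+(b)^2}{2p_+}+\frac{a_-(b)^2}{2p_-}+\frac{\tau^2}2(p_++p_--2).
\]
Conversely, for any $b$ and any $\mu_\pm\ge0$, two neurons attain this value: take weights $\pm\sqrt{\lH\mu_\pm}$, define $R$ by \eqref{1d}, and put $Z=\sigma(W^\top R)/\lH$. So global minima correspond to minima of $\Phi$ subject to $\mu_\pm\ge0$.

The function $\Phi$ is jointly convex on $\R\times(0,\infty)^2$. Its infimum over $p_\pm>0$ is $\tau(a_+(b)+a_-(b))-\tau^2$. An unconstrained minimizer must therefore be $b=b_0$, $p_\pm=a_\pm(b_0)/\tau$. The map $\mu\mapsto p$ is invertible, with
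\[
(1-\alpha^4)\mu_\pm=(p_\pm-1)-\alpha^2(p_\mp-1).
\]
So this candidate has $\mu_+,\mu_->0$ exactly when $c<c_1$, and in that case it is the unique constrained minimizer. If $c\ge c_1$, every constrained minimizer has $\mu_+\mu_-=0$, since an interior one would be an unconstrained minimizer.

If $W\ne0$, then $R\ne0$ by \eqref{kkt}, and $R$ takes both signs because it is centered. The rows $\phi(R)=R_+-\alpha^2R_-$ and $\phi(-R)=R_--\alpha^2R_+$ are then linearly independent. So $\rank H$ is the number of positive values among $\mu_+,\mu_-$. If only one is positive, then $H=|W|^\top\phi(\pm R)/\lH$ and $|W|=\pm W$, so $\Pi H=H$. Proposition \ref{wide} identifies the case $W=0$ with $c\ge c_0$. This also shows that $c_1\le c_0$.

Finally, let $c<c_1$, and choose a sign $u$ with $\nm{\sigma(u\tY)}^2=c_0>c$. Minimize \eqref{loss} subject to $uw_j\ge0$ for all $j$. Inserting a small neuron at $(0,0,\bar y)$, as in Lemma \ref{stat}, lowers the loss, so the minimizer has $W\ne0$. Its rows are $z^j=|w_j|\sigma(uR)/\lH$. Replace every $w_j$ by $u\|W\|_F/\sqrt d$ and define the rows by the same formula. The predictions and the penalty do not change. The new point is interior to the constraint set, so it is a local minimum of \eqref{loss}. It has $\rank H\le1$, so it is not global. \qed

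\section{Proof of Theorem \ref{sample}}

Almost surely, the empirical measures converge weakly, $\bar y\to\mathbb Ey_1$, and $\Sigma\to\Sigma_\infty$. The functions $v\mapsto M^{-1}\sum_i(v^\top\tilde y_i)|v^\top\tilde y_i|$ are $2\tr\Sigma$-Lipschitz on the unit ball. By the strong law and symmetry, they almost surely tend to zero on a countable dense set, and hence uniformly. So $\delta\to0$. Fix an outcome with all these properties.

By \eqref{b1}, $G\to G_\infty=\Sigma_\infty^{1/2}/\sqrt\gamma-I\succ0$. This gives $\mathrm{NRC3}\to0$.

Call an array of vectors $(x_i)_{i\le M}$ \emph{negligible} if $M^{-1}\sum_i\|x_i\|_2^2\to0$. Put $\zeta_i=(I+G_\infty)^{-1}(y_i-\mathbb Ey_1)$. By \eqref{res}, $r_i-\zeta_i$ is negligible. Define
\[
f_M(r)=\frac{s'}{\lH}\,W|W^\top r| .
\]
This map is positively homogeneous. Its Lipschitz constant is at most $\|G\|_{\mathrm{op}}$, which is bounded in $M$. Theorem \ref{main}(i) gives
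\[
f_M(r_i)-(\bar y-b)=\tilde y_i-(I+G)r_i .
\]
The right side is negligible, and hence so is $f_M(\zeta_i)-(\bar y-b)$. In particular, $\bar y-b$ is bounded.

We claim that $\bar y-b\to0$. Suppose a subsequence tends to $\beta\ne0$. By the Arzel\`a--Ascoli theorem, along a further subsequence $f_M$ converges locally uniformly to a continuous, positively homogeneous map $f$. Weak convergence of the empirical measures gives $\mathbb E\min\{1,\|f(\zeta)-\beta\|_2\}=0$, where $\zeta$ has the law of $\zeta_1$. But the set $\{f=\beta\}$ meets each ray from the origin at most once, so it has Lebesgue measure zero. This is impossible, because $\zeta$ has a density. The claim follows, and so $f_M(r_i)$ is negligible.

Let $u_i=W^\top r_i/\lH$, so that $h_i=su_i+s'|u_i|$. For large $M$, put
\[
e_i=s'\Pi|u_i|=W^\top(WW^\top)^{-1}f_M(r_i).
\]
This array is negligible since $G_\infty\succ0$. Moreover,
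\[
\Pi h_i=su_i+e_i,\qquad \|h_i-\Pi h_i\|_2^2=s'^2\|u_i\|_2^2-\|e_i\|_2^2 .
\]
For large $M$, $\|u_i\|_2$ is at least a fixed positive multiple of $\|r_i\|_2$, and the law of $\zeta$ has no atom at zero. So for each $\epsilon>0$, all but a vanishing fraction of the indices have $u_i\ne0$ and $\|e_i\|_2\le\epsilon\|u_i\|_2$. For these indices, the summand of NRC2 is $s'^2/(s^2+s'^2)+O(\epsilon)$. All summands lie in $[0,1]$, so $\mathrm{NRC2}\to\nu$. \qed

\section{Proof of Theorem \ref{poly}}

Write $M=2m+1$ with $m$ odd, and apply Proposition \ref{wide}. The projection $R^\circ$ inherits the dihedral symmetry of the targets, so $R^\circ=tY$. Small positive multiples of $Y$ lie in $K$, so $D(R^\circ)>0$ and $t>0$.

\paragraph{Directions of the neurons.} The direction of each nonzero $w_j$ maximizes $\nm{\sigma(u^\top Y)}^2$ over unit vectors $u=(\cos x,\sin x)^\top$. Since $\Sigma=I/2$, \eqref{ids} shows that it maximizes $f(x)=\sum_i(u^\top y_i)|u^\top y_i|$. The unit vector at angle $k\pi/M$ is a target for even $k$, and the negative of a target for odd $k$. Thus, for $|x|\le\pi/(2M)$,
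\[
f(x)=\sum_{k=-m}^m(-1)^k\cos^2\Big(x-\frac{k\pi}M\Big)=\frac12\Big(\frac{\cos2x}{\cos(\pi/M)}-1\Big)\ge0 .
\]
Also $f(x+\pi/M)=-f(x)$. The maximizers are therefore exactly $y_1,\dots,y_M$. Let $\mu_k$ be the sum of $\|w_j\|_2^2/\lH$ over the neurons with direction $y_k$. The feature row of such a neuron is a positive multiple of row $k$ of the symmetric circulant matrix $\Gamma$, where $\Gamma_{ki}=\phi(y_k^\top y_i)$.

\paragraph{Invertibility of $\Gamma$.} Let $\omega=e^{2\pi\mathrm i/M}$. The eigenvalues of $\Gamma$ are $\sum_j\phi(\cos(2\pi j/M))\,\omega^{j\ell}$, for $\ell$ modulo $M$. For $\ell\equiv\pm1$, this equals $\sum_j\sigma(\cos(2\pi j/M))^2>0$. For other $\ell$, the linear part of $\phi$ contributes zero. Substitute $k\equiv2j$ and $\ell\equiv2p$ modulo $M$, with $|k|,|p|\le m$. The eigenvalue becomes
\[
s'\sum_{k=-m}^m\cos\frac{\pi k}M\cos\frac{2\pi kp}M
=\frac{(-1)^ps'}2\bigg(\frac1{\sin\frac{(2p+1)\pi}{2M}}-\frac1{\sin\frac{(2p-1)\pi}{2M}}\bigg).
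\]
This is nonzero, because $s'>0$ and the sine is injective on $[-\pi/2,\pi/2]$.

\paragraph{All directions occur.} Identify $\R^2$ with $\mathbb C$, so that $y_k=\omega^k$. The equation $R=tY$ reads
\[
t\sum_k\Gamma_{ik}\,\mu_k\omega^k=(1-t)\omega^i-b .
\]
The vectors $(\omega^k)_k$ and $\one$ are eigenvectors of $\Gamma$ with nonzero real eigenvalues. Inverting $\Gamma$ gives $\mu_k=a+\beta\omega^{-k}$ with $a\in\R$ and $\beta\in\mathbb C$. All $\mu_k$ are real, so $\beta=0$. Since $c<c_0$, we have $W\ne0$ and hence $a>0$. Thus $H$ contains a positive multiple of every row of $\Gamma$, and $\rank H=M$. \qed

\section{Proofs of Corollary \ref{bncor} and Proposition \ref{bias}}

\begin{proof}[Proof of Corollary \ref{bncor}]
Each row of $Z$ has the form $g_j\hat x^j+\beta_j\one^\top$, where $\hat x^j$ is centered and $\nm{\hat x^j}\in\{0,1\}$. Hence $\nm Z^2\le\|g\|_2^2+\|\beta\|_2^2$, and the network objective is at least $\cL(W,Z,b)$.

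Conversely, every $Z$ has such a representation with equality. By affine independence, a suitable $V$ produces the required rows $\hat x^j$. Now multiply $V$ and all weights of $\psi$ by $t>0$, and the biases in layer $\ell$ of $\psi$ by $t^\ell$. This multiplies $V\psi$ by a positive number and leaves $Z$ unchanged. The penalty on these parameters vanishes as $t\to0$, so the two infima agree. The remaining claims follow from the continuity and coercivity of $\cL$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bias}]
In this proof, define $G$ and $G_*$ with $s=1$ and $\gamma=c$. Let $(W_0,H_0,\bar y)$ be a global minimum of the linear model, whose loss is $F_c^*$. By \eqref{exact}, the rows of $H_0$ are $v_j^\top\Xi$, with $\sum_j\|v_j\|_2^2=\nm{H_0}^2$. Choose
\[
W=W_0,\qquad Z=H_0,\qquad \beta_j=\|v_j\|_2\max_i\|\xi_i\|_2,\qquad b=\bar y-W_0\beta .
\]
All inputs to $\sigma$ are then nonnegative, and the loss is $F^*_c+\rho\lH\nm{H_0}^2/2\le(1+\rho)F^*_c$.

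At any point, $\nm{\tH}\le\nm{H-\sigma(\beta)\one^\top}\le\nm Z$, because $\sigma$ is $1$-Lipschitz. The loss is therefore at least
\[
\frac12\nm{W\Pi\tH-\tY}^2+\frac{\lH}2\nm{\Pi\tH}^2+\frac{\lW}2\|W\|_F^2+\frac{\lH}2\nm{\tH-\Pi\tH}^2 .
\]
By Lemma \ref{gap} with $\alpha=1$ and $S=(I+G)^{-1}\tY$, the first three terms sum to at least $F_c(G)$. At a global minimum we thus have
\[
F_c(G)+\frac{\lH}2\nm{\tH-\Pi\tH}^2\le(1+\rho)F^*_c .
\]
Both bounds now follow from \eqref{Fb} and Lemma \ref{stab}.
\end{proof}

\end{document}
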